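# One Shuffle Suffices: Almost-Optimal Federated Optimization of Convex Finite Sums in a Fixed Cyclic Order

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study federated optimization when each of $m$ clients shuffles its $n$ data points once and then reads them in the same cyclic order forever. The component losses are convex and smooth, their average is strongly convex with condition number $\kappa$, and the clients may be arbitrarily heterogeneous. Existing worst-case guarantees in this setting do not improve on full-batch accelerated gradient descent, which uses $O(n\sqrt\kappa\log(1/\varepsilon))$ gradients per client. We show that one shuffle recovers the complexity of independent sampling up to a subpolynomial factor. With probability $1-\delta$, our algorithm reaches relative accuracy $\varepsilon$ using $(n+\sqrt{n\kappa/m}+\sqrt\kappa)\log(1/\varepsilon)$ gradients per client and $\sqrt\kappa\log(1/\varepsilon)$ communication rounds, up to a factor subpolynomial in the dimension, $\kappa$, $1/\delta$ and $\log(1/\varepsilon)$. The main tool is a recursively cross-fitted table of aggregated gradients, in which each sample is evaluated at a point computed without using its position in the order. For zero-respecting methods, we also show that neither the extra factor nor its dependence on the dimension can be removed entirely.**

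## I. Introduction

In federated learning, a server coordinates clients that minimize an average of private losses. Each local loss is usually itself an average over many samples. An algorithm therefore has two costs: the number of communication rounds, and the number of sample gradients that each client computes.

Mitra, Jaafar, Pappas and Hassani [1] addressed the second cost with `FedTrack`. Its clients process their samples in a deterministic order and aggregate stored gradients, as in the incremental aggregated gradient (`IAG`) method [2]. `FedTrack` converges linearly under arbitrary heterogeneity. However, its guarantee amounts to $O(\kappa\log(1/\varepsilon))$ passes over the data, as for gradient descent. This leaves a basic question open: *can a method that reads its data in a fixed order obtain the computational savings of variance reduction?*

The possible savings are large. On one machine, independent sampling gives the optimal complexity $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ [3], [4]. Deterministic methods need $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ gradients in the worst case [5], so some assumption on the order is necessary. We make the usual one: the data are shuffled once, before training. The difficulty is that after one pass the iterates depend on the order, and later passes supply no fresh samples.

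**Related Work:** Linear convergence of `IAG` was quantified in [6] and improved to $O(n\kappa\log(1/\varepsilon))$ gradients in [7], [8]. For variance reduction under a single shuffle, the general bounds in [9], [10] are of this order or larger, and their refinements do not improve on full-batch acceleration. The gap to independent sampling is noted in the recent account [11]. The authors of `Finito` reported that neither it nor `SAG` worked in their experiments when one order was reused [12].

The closest positive result is due to Shamir [13]. He analyzed `SVRG` [14] with one shuffle for regularized least squares, when the condition number is below the sample size by logarithmic factors. His proof uses the fact that the Hessians are constant. Shuffled `SGD` is well understood on convex losses [15], [16], including in federated learning [17], but its rates are sublinear in general. We know of no earlier single-shuffle method that approaches the optimal complexity for general smooth convex components.

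**Contributions:** We propose `CrossTrack`, a deterministic variance-reduced method for once-shuffled data. When the components are strongly convex and $\kappa$ is below $n\min\{m,n\}$ by a subpolynomial factor, it reaches high accuracy in a subpolynomial number of passes, in every dimension (Theorem 1).

Our main result, Theorem 2, covers all condition numbers. It assumes convex smooth components and a strongly convex average. An accelerated version of `CrossTrack` then attains the optimal gradient and round complexities simultaneously, up to a subpolynomial factor that also involves the dimension. For example, suppose $m=1$, $\kappa=n$, and the dimension, $1/\varepsilon$ and $1/\delta$ are polynomial in $n$. The cost falls from $n^{3/2+o(1)}$ to $n^{1+o(1)}$. Theorem 3 shows that some overhead is unavoidable for zero-respecting methods.

The new ingredients are the gradient estimator and the recursive structure that supports it. The estimator is inspired by cross-fitting in statistics [18]. The inner updates are those of accelerated stochastic gradient descent [19], with a variance cancellation similar to that in [3]. The outer loop is the accelerated proximal point method [20]–[22]. Reusing randomness across accurately solved proximal subproblems is due to Jin, Karmarkar, Sidford and Wang [23], and we implement it by randomly shifted rounding in the style of Saks and Zhou [24]. The subproblem solver in [23] needs random access to independently sampled components. `CrossTrack` removes that need.

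## II. Problem Formulation

Write $[n]=\{1,\dots,n\}$. We consider

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1m\sum_{i=1}^m\frac1n\sum_{j=1}^n f_{i,j}(x). \tag{1}$$

Throughout, each $f_{i,j}$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. The constants $L$ and $\mu$ are known, and $\kappa=L/\mu$. No similarity between clients is assumed. Let $x^*$ be the minimizer, $f^*=f(x^*)$, and $\Delta=f(x_0)-f^*$ for the initial point $x_0$. A point $x$ is an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon\Delta$.

**Data access:** After the functions and $x_0$ are fixed, the clients draw independent uniform permutations $\pi_1,\dots,\pi_m$ of $[n]$. Position $p$ of client $i$ holds the component $f_{i,\pi_i(p)}$. Each client visits its positions in the order $1,\dots,n,1,\dots,n,\dots$. A visit returns one gradient of that component, at a point of the algorithm's choice. A pass costs $n$ gradient evaluations per client, even if some of them are discarded. Clients may store vectors, but have no other access to the components.

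**Communication:** In one round, each client uploads a vector in $\mathbb R^d$. The server returns their average and at most one further scalar. Every client can thus maintain a copy of the common iterates.

## III. Proposed Algorithm: CrossTrack

A variance-reduced method corrects each sampled gradient using gradients at an earlier point, called an anchor. If a sample helped to produce the anchor, its gradient there need not resemble that of a fresh sample. It cannot simply be dropped, since it contributes to (1). We therefore keep several anchors, arranged so that every position is unused by at least one of them.

**Plans:** A *plan* is a finite directed acyclic graph with one sink, in which the parents of each non-source node have no ancestor common to all of them. Here every node counts as its own ancestor. The *depth* of a node is the least number of nodes on a path to it from a source. The depth of the plan is that of its sink. A complete binary tree directed toward its root is a plan. Lemma 5 gives much smaller plans of a given depth.

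Given a plan and a number $k\ge1$, set

$$K=\lceil10\sqrt{k\kappa}\rceil,\qquad b=\lceil 50kK/m\rceil. \tag{2}$$

Assign to each node $\nu$ its own block $B_\nu$ of $bK$ consecutive positions. The blocks are disjoint, and we require

$$(\text{number of nodes})\cdot bK\le n/2. \tag{3}$$

The *footprint* $P_\nu$ is the union of the blocks of all ancestors of $\nu$. Node $\nu$ will compute a point $X_\nu$ from the points of its parents. A source is treated as having one dummy parent, with point $x_0$ and empty footprint.

**Cross-fitted gradient estimator:** Let $c_1,\dots,c_r$ be the parents of $\nu$. Assign each position to the first parent whose footprint does not contain it:

$$Q_l=\Big(\bigcap_{l'<l}P_{c_{l'}}\Big)\setminus P_{c_l},\qquad \alpha_l=\frac{|Q_l|}{n},$$

where $Q_1=[n]\setminus P_{c_1}$. The parents have no common ancestor, so these sets partition $[n]$. Empty sets $Q_l$ are omitted from all sums. In $r$ passes, one at each $X_{c_l}$, client $i$ computes

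$$\bar g_i=\frac1n\sum_l\sum_{p\in Q_l}\nabla f_{i,\pi_i(p)}(X_{c_l}),\qquad g_{i,p}=\sum_l\alpha_l\nabla f_{i,\pi_i(p)}(X_{c_l})\quad(p\in B_\nu). \tag{4}$$

Split $B_\nu$ into consecutive batches $I_1,\dots,I_K$ of size $b$. At step $t$ and query point $x_t$, the estimator is

$$G_t=\frac1m\sum_{i=1}^m\Big[\bar g_i+\frac1b\sum_{p\in I_t}\big(\nabla f_{i,\pi_i(p)}(x_t)-g_{i,p}\big)\Big]. \tag{5}$$

The updates use the deterministic quantities

$$R_t=([n]\setminus P_\nu)\cup I_t\cup\dots\cup I_K,\qquad \rho_t=\frac{|R_t|}{n},\qquad a_t=\frac{t}{4L},\qquad A_t=\frac{t(t+1)}{8L}.$$

Note that $R_{K+1}=[n]\setminus P_\nu$ and $A_t=A_{t-1}+a_t$. By (3), $\rho_t\in[1/2,1]$.

---
**Algorithm 1** `CrossTrack`

1. **Input:** $x_0$, $L$, $\mu$, a plan, and $k\ge1$.
2. **for** each node $\nu$, in topological order **do**
3. &emsp;Each client computes (4). Set $u_0=v_0=X_{c_1}$.
4. &emsp;**for** $t=1,\dots,K$, within one further pass **do**
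5. &emsp;&emsp;$x_t\leftarrow(A_{t-1}u_{t-1}+a_tv_{t-1})/A_t$
6. &emsp;&emsp;Clients read $I_t$ and obtain $G_t$ in one round.
7. &emsp;&emsp;$v_t\leftarrow v_{t-1}-a_t\rho_tG_t$
8. &emsp;&emsp;$u_t\leftarrow(A_{t-1}u_{t-1}+a_tv_t)/A_t$
9. &emsp;$X_\nu\leftarrow u_K$
10. **Output:** the point of the sink.

---

**Choice of parameters:** For a target accuracy $\eta\in(0,1/8]$, let $h\ge2$ be the least integer with $h^3\ge2\log_2h\cdot\log_2(1/\eta)$. Running `CrossTrack` *with accuracy $\eta$* means using $k=2^h$ and the plan of Lemma 5. The overhead in our bounds is

$$\Gamma(\eta)=2^{7h+15}=\exp\Big(O\big((\log(1/\eta)\,\log\log(1/\eta))^{1/3}\big)\Big). \tag{6}$$

In particular, $\Gamma(\eta)=\eta^{-o(1)}$ as $\eta\to0$. We also write $N_*=n\min\{m,n\}$.

**Outer acceleration:** For large $\kappa$, we apply `CrossTrack` to well-conditioned proximal subproblems and round each answer to a fine grid. Given $\varepsilon,\delta\in(0,1)$, set

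$$\Lambda=\log\frac{4\kappa^2}{\varepsilon},\qquad \eta=\Big(\frac{\delta}{48\,d\,\Lambda\,\kappa^{3/2}}\Big)^2,\qquad \Gamma=\Gamma(\eta). \tag{7}$$

---
**Algorithm 2** Accelerated `CrossTrack`

1. If $N_*<2\Gamma$, run full-batch accelerated gradient descent to accuracy $\varepsilon$ and stop.
2. Set $\lambda=\max\{\mu,2\Gamma L/N_*\}$, $\theta=\sqrt{\mu/(2\lambda)}$, $S=\lceil2\Lambda/\theta\rceil$, and $w_0=y_0=x_0$.
3. Compute $r_0=\|\nabla f(x_0)\|/\sqrt\mu$. If $r_0=0$, return $x_0$.
4. **for** $s=0,\dots,S-1$ **do**
5. &emsp;Run `CrossTrack` from $y_s$ with accuracy $\eta$ on the components $f_{i,j}+\frac\lambda2\|\cdot-y_s\|^2$, using $(2L,\lambda)$ in place of $(L,\mu)$. Call the result $\hat z_s$.
6. &emsp;Set $r_s=(1-\theta/4)^sr_0$ and $\gamma_s=\theta r_s/(4\sqrt{\lambda d})$.
7. &emsp;The server draws a fresh uniform $U_s\in[0,1)$.
8. &emsp;$w_{s+1}\leftarrow\gamma_s\lfloor\hat z_s/\gamma_s+U_s\mathbf 1\rfloor$, coordinatewise
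9. &emsp;$y_{s+1}\leftarrow w_{s+1}+\frac{1-\theta}{1+\theta}(w_{s+1}-w_s)$
10. **Output:** $w_S$.

---

Every call uses the same permutations and the same blocks. The scalars $U_s$ have no effect on which data are read.

## IV. Main Results

We first state the guarantee for the inner method. All proofs are in Section V.

**Theorem 1.** *Suppose each $f_{i,j}$ is $L$-smooth and $\mu$-strongly convex. Let $\eta\in(0,1/8]$ satisfy $\Gamma(\eta)\kappa\le N_*$. Then `CrossTrack` with accuracy $\eta$ uses at most $\Gamma(\eta)$ passes and $\sqrt{\Gamma(\eta)\kappa}$ rounds. Its output $X$ satisfies*

$$\frac\mu2\,\mathbb E\|X-x^*\|^2\le\eta\Delta,$$

*where the expectation is over the initial shuffles.*

The next theorem is our main result. It places no restriction on $m$, $n$ or $\kappa$.

**Theorem 2.** *Suppose each $f_{i,j}$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. Let $\varepsilon,\delta\in(0,1)$, and define $\Lambda$ and $\Gamma=(d\kappa\Lambda/\delta)^{o(1)}$ by (7). Algorithm 2 uses*

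$$O\Big(\Gamma^{3/2}\Big(n+\sqrt{\frac{n\kappa}{m}}+\sqrt\kappa\Big)\Lambda\Big)$$

*gradient evaluations per client and $O(\sqrt{\Gamma\kappa}\,\Lambda)$ rounds. It returns an $\varepsilon$-solution with probability at least $1-\delta$ over the initial shuffles and the scalars $U_s$.*

Following [25], call a method started at $x_0=0$ *zero-respecting* if its queries and its output are supported on coordinates where some earlier gradient was nonzero. This includes methods that stay in the span of their gradients. It also includes Algorithm 2, whose rounding preserves zero coordinates.

**Theorem 3.** *Let $m=1$, $\kappa\ge2$, and let $s$ be an integer with $1\le s\le n/2$. Suppose $\varepsilon\le(4^s\kappa)^{-2}$, and let $T$ be an integer with*

$$1\le T<\frac1{24}\sqrt{\frac{s\kappa}{n}}\,\log\frac1\varepsilon .$$

*There is an instance with $L$-smooth, $\mu$-strongly convex quadratic components, in dimension at most $4^s(2T+1)$, on which no zero-respecting method finds an $\varepsilon$-solution in $T$ passes. The same instance works for every fixed order.*

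**Discussion:** For ill-conditioned problems and small $\varepsilon$, even methods with random access need $\Omega(mn+\sqrt{mn\kappa}\log(1/\varepsilon))$ gradients in total [4], [5]. Dividing by $m$ gives the first two terms in Theorem 2. For methods that build their iterates from observed gradients, $\Omega(\sqrt\kappa\log(1/\varepsilon))$ sequential evaluations are necessary [26], and so are that many rounds between heterogeneous clients [27]. The hard instances have dimension polynomial in $mn$, $\kappa$ and $1/\varepsilon$. Thus Theorem 2 matches the known lower bounds up to subpolynomial factors.

Theorem 3 shows that, for zero-respecting methods, a fixed order costs a factor of order $\sqrt s$ over independent sampling. The overhead therefore cannot be a constant. Now take $\kappa=n$, $s=\lfloor n/2\rfloor$ and $\varepsilon=(4^s\kappa)^{-2}$. Then $\Omega(\sqrt n\log(1/\varepsilon))$ passes are needed, while Theorem 2 without its dependence on $d$ would give $n^{o(1)}\log(1/\varepsilon)$. So some dependence on the dimension is also necessary.

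Two qualifications apply. We need convex components, which [1] does not. Also, our constants are large, and we make no claim about practical speed.

**Remark 1.** *The output can be made correct for every order, as it is for `FedTrack`. Run Algorithm 2 with accuracy $\varepsilon/\kappa^2$ and test whether $\|\nabla f(w)\|^2\le(\varepsilon/\kappa)\|\nabla f(x_0)\|^2$ at its output $w$. Since $2\mu(f-f^*)\le\|\nabla f\|^2\le2L(f-f^*)$, a successful run passes the test, and every point that passes is an $\varepsilon$-solution. If the test fails, which has probability at most $\delta$, switch to full-batch acceleration.*

## V. Convergence Analysis

The idea is to measure the error of a node only on the samples outside its footprint. We subtract from each component its tangent plane at $x^*$. The resulting functions are nonnegative and all vanish at $x^*$, so discarding a used sample can only lower their sum and does not move its minimizer. An accelerated method can be analyzed on this decreasing sequence of functions. Cross-fitting then ensures that the noise at the next node depends only on errors of the same kind.

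### A. Preliminaries

In Sections V-A to V-E, each component is $\mu$-strongly convex. Define

$$D_{i,j}(x)=f_{i,j}(x)-f_{i,j}(x^*)-\langle\nabla f_{i,j}(x^*),x-x^*\rangle .$$

Strong convexity and the standard inequality for smooth convex functions [26, Theorem 2.1.5] give

$$D_{i,j}(x)\ge\frac\mu2\|x-x^*\|^2,\qquad \|\nabla D_{i,j}(x)\|^2\le2LD_{i,j}(x), \tag{8}$$

$$\|\nabla D_{i,j}(x)\|^2\le2L\big(\langle\nabla D_{i,j}(x),x-x^*\rangle-D_{i,j}(x)\big). \tag{9}$$

For an array $\phi=(\phi_{i,j})$ and a nonempty set of positions $I$, write

$$\operatorname{av}_I\phi=\frac1{m|I|}\sum_{i=1}^m\sum_{p\in I}\phi_{i,\pi_i(p)}.$$

For a set of positions $P$, let $\overline P=[n]\setminus P$, and let $\mathcal F(P)$ be the $\sigma$-field generated by $\{\pi_i(p):i\in[m],\,p\in P\}$. All sets of positions below are deterministic.

**Lemma 1.** *Let $\phi$ be an $\mathcal F(P)$-measurable array of vectors, and let $\emptyset\ne I\subseteq\overline P$. Then*

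$$\mathbb E[\operatorname{av}_I\phi\mid\mathcal F(P)]=\operatorname{av}_{\overline P}\phi,\qquad \mathbb E\big[\|\operatorname{av}_I\phi-\operatorname{av}_{\overline P}\phi\|^2\mid\mathcal F(P)\big]\le\frac{\operatorname{av}_{\overline P}\|\phi\|^2}{m|I|}.$$

*Proof.* Given $\mathcal F(P)$, each client's indices in $I$ are a uniform sample without replacement from its remaining indices. The samples of different clients are independent. Each sample mean is unbiased, and its variance is at most the population second moment divided by $|I|$. Averaging over the clients gives the claim. □

**Lemma 2.** *For each node $\nu$, the point $X_\nu$ is $\mathcal F(P_\nu)$-measurable. Within that node, $u_{t-1}$, $v_{t-1}$ and $x_t$ are measurable with respect to $\mathcal F_{t-1}:=\mathcal F(\overline{R_t})$.*

*Proof.* We use induction in topological order. Since $\overline{R_1}=\bigcup_lP_{c_l}$, all the points $X_{c_l}$ are $\mathcal F_0$-measurable. For $l\ge2$ we have $Q_l\subseteq P_{c_1}$, so the indices in $Q_l$ are $\mathcal F_0$-measurable. The *set* of a client's indices in $Q_1$ is the complement of its set of indices in $P_{c_1}$, so it is also $\mathcal F_0$-measurable. Hence each $\bar g_i$ is $\mathcal F_0$-measurable.

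Step $t$ uses, in addition, only the indices in $I_t$. This proves the claim for the iterates. Finally, $\mathcal F_K=\mathcal F(P_\nu)$. □

We define the error of a node by

$$E_\nu=\mathbb E\big[\operatorname{av}_{\overline{P_\nu}}D(X_\nu)\big].$$

The dummy parent has error $\Delta$, because $\nabla f(x^*)=0$. By (8),

$$\frac\mu2\,\mathbb E\|X_\nu-x^*\|^2\le E_\nu. \tag{10}$$

In the next two subsections, assume (3), fix a node $\nu$, and put $\bar E=\max_lE_{c_l}$ and $\sigma^2=2L\bar E$.

### B. Bounding Gradient Error

**Lemma 3.** *The estimator satisfies $G_t=\operatorname{av}_{I_t}\nabla D(x_t)+e_t$, where*

$$\mathbb E\|e_t\|^2\le\frac{4\sigma^2}{mb},\qquad \mathbb E\big\|\mathbb E[e_t\mid\mathcal F_{t-1}]\big\|^2\le\frac{4\sigma^2}{mbK}. \tag{11}$$

*Proof.* Let $\xi^l_{i,j}=\nabla D_{i,j}(X_{c_l})$. Substitute $\nabla f_{i,j}=\nabla D_{i,j}+\nabla f_{i,j}(x^*)$ into (4) and (5). The terms $\nabla f_{i,j}(x^*)$ cancel within the batch, since $\sum_l\alpha_l=1$. In the average of the $\bar g_i$ they add up to $\nabla f(x^*)=0$, since the $Q_l$ partition $[n]$. Thus

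$$e_t=\sum_l\alpha_l\big(\operatorname{av}_{Q_l}\xi^l-\operatorname{av}_{I_t}\xi^l\big). \tag{12}$$

As in Lemma 2, both $\xi^l$ and $\operatorname{av}_{Q_l}\xi^l$ are $\mathcal F_0$-measurable. Lemma 1 therefore gives

$$\mathbb E[e_t\mid\mathcal F_{t-1}]=\sum_l\alpha_l\big(\operatorname{av}_{Q_l}\xi^l-\operatorname{av}_{R_t}\xi^l\big). \tag{13}$$

We bound each summand by conditioning only on the footprint of its own parent. The array $\xi^l$ is $\mathcal F(P_{c_l})$-measurable. For every nonempty $I\subseteq\overline{P_{c_l}}$, Lemma 1 and (8) yield

$$\Big(\mathbb E\big\|\operatorname{av}_I\xi^l-\operatorname{av}_{\overline{P_{c_l}}}\xi^l\big\|^2\Big)^{1/2}\le\sqrt{\frac{2LE_{c_l}}{m|I|}}\le\frac{\sigma}{\sqrt{m|I|}}. \tag{14}$$

All three sets $Q_l$, $I_t$ and $R_t$ lie in $\overline{P_{c_l}}$. We have $|I_t|=b$. By (3), both $|R_t|$ and $|Q_1|$ are at least $n/2\ge bK$. Every other nonempty $Q_l$ is a union of blocks, so it too has size at least $bK$.

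Add and subtract $\operatorname{av}_{\overline{P_{c_l}}}\xi^l$ in each summand of (12) and (13). The triangle inequality in $L^2$, together with (14) and $\sum_l\alpha_l=1$, proves (11). □

### C. Bounding the Error of a Node

**Lemma 4.** *Under (2) and (3), $E_\nu\le\bar E/k$.*

*Proof.* For $1\le t\le K+1$, let

$$\Phi_t(x)=\rho_t\operatorname{av}_{R_t}D(x)=\frac1{mn}\sum_{i=1}^m\sum_{p\in R_t}D_{i,\pi_i(p)}(x).$$

This function is $\mathcal F_{t-1}$-measurable, convex and $L$-smooth. Since every $D_{i,j}$ is nonnegative,

$$0\le\Phi_{t+1}(x)\le\Phi_t(x)\quad\text{for all }x. \tag{15}$$

Define

$$\omega_t=\rho_tG_t-\nabla\Phi_t(x_t),\qquad H_t=\langle\nabla\Phi_t(x_t),x_t-x^*\rangle-\Phi_t(x_t).$$

By (9), $\rho_t\operatorname{av}_{R_t}\|\nabla D(x_t)\|^2\le2LH_t$. In particular, $H_t\ge0$. Also,

$$\omega_t=\rho_t\big(\operatorname{av}_{I_t}\nabla D(x_t)-\operatorname{av}_{R_t}\nabla D(x_t)\big)+\rho_te_t.$$

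Lemmas 1–3 and $\rho_t\le1$ now give

$$\mathbb E\|\omega_t\|^2\le\frac{4L\,\mathbb EH_t+8\sigma^2}{mb},\qquad \mathbb E\big\|\mathbb E[\omega_t\mid\mathcal F_{t-1}]\big\|^2\le\frac{4\sigma^2}{mbK}. \tag{16}$$

We have $u_t-x_t=(a_t/A_t)(v_t-v_{t-1})$ and $La_t^2/A_t\le1/2$. Hence

$$\begin{aligned}A_t\Phi_t(u_t)&\overset{(a)}{\le}A_t\big[\Phi_t(x_t)+\langle\nabla\Phi_t(x_t),u_t-x_t\rangle\big]+\tfrac14\|v_t-v_{t-1}\|^2\\&\overset{(b)}{\le}A_{t-1}\Phi_t(u_{t-1})-a_tH_t+a_t\langle\nabla\Phi_t(x_t),v_t-x^*\rangle+\tfrac14\|v_t-v_{t-1}\|^2.\end{aligned} \tag{17}$$

Here (a) is smoothness. Step (b) uses $A_tu_t=A_{t-1}u_{t-1}+a_tv_t$ and convexity.

Next, $a_t\nabla\Phi_t(x_t)=v_{t-1}-v_t-a_t\omega_t$. Young's inequality gives $-a_t\langle\omega_t,v_t-v_{t-1}\rangle\le a_t^2\|\omega_t\|^2+\frac14\|v_t-v_{t-1}\|^2$. Therefore

$$\begin{aligned}a_t\langle\nabla\Phi_t(x_t),v_t-x^*\rangle\le{}&\tfrac12\|v_{t-1}-x^*\|^2-\tfrac12\|v_t-x^*\|^2-\tfrac14\|v_t-v_{t-1}\|^2\\&-a_t\langle\omega_t,v_{t-1}-x^*\rangle+a_t^2\|\omega_t\|^2.\end{aligned} \tag{18}$$

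Let $\Psi_t=A_t\Phi_{t+1}(u_t)+\frac12\|v_t-x^*\|^2$. Combining (15), (17) and (18),

$$\Psi_t\le\Psi_{t-1}-a_tH_t+a_t^2\|\omega_t\|^2-a_t\langle\omega_t,v_{t-1}-x^*\rangle. \tag{19}$$

Since $4La_t=t\le K\le mb$, the first bound in (16) implies

$$\mathbb E\big[-a_tH_t+a_t^2\|\omega_t\|^2\big]\le\frac{8a_t^2\sigma^2}{mb}.$$

For the last term of (19), condition on $\mathcal F_{t-1}$ and use Young's inequality with the second bound in (16):

$$-a_t\mathbb E\langle\omega_t,v_{t-1}-x^*\rangle\le\frac{\mathbb E\|v_{t-1}-x^*\|^2}{2K}+\frac{Ka_t^2}{2}\cdot\frac{4\sigma^2}{mbK}\le\frac{\mathbb E\Psi_{t-1}}{K}+\frac{2a_t^2\sigma^2}{mb}.$$

It follows that

$$\mathbb E\Psi_t\le\Big(1+\frac1K\Big)\mathbb E\Psi_{t-1}+\frac{10a_t^2\sigma^2}{mb}.$$

By (10), $\mathbb E\Psi_0\le\bar E/\mu$. Moreover, $\sum_{t\le K}a_t^2\le KA_K/(4L)$, $A_K\ge K^2/(8L)$, and $\rho_{K+1}\ge1/2$. Unrolling the recursion gives

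$$E_\nu\le\frac{2\,\mathbb E\Psi_K}{A_K}\le2e\Big(\frac{8\kappa}{K^2}+\frac{5K}{mb}\Big)\bar E\le\Big(\frac{44}{100k}+\frac{28}{50k}\Big)\bar E=\frac{\bar E}{k},$$

where the last inequality uses (2). □

### D. Constructing Small Plans

**Lemma 5.** *For every integer $h\ge2$, there is a plan with at most $8^h$ nodes, at most $h$ parents per node, and depth at least $h^2/(2\log_2h)$.*

*Proof.* Let $\mathcal G_0$ be a single node. To build $\mathcal G_{q+1}$, take $h$ disjoint copies of $\mathcal G_q$ and name their sinks $\{1\},\dots,\{h\}$. For each $J\subseteq[h]$ with $|J|\ge2$, add a node $J$ whose parents are the nodes $J\setminus\{j\}$, $j\in J$. The sink is $[h]$.

An ancestor of a new node $J$ either lies in copy $j$ for some $j\in J$, or is a new node $J'\subseteq J$. In the first case, it is not an ancestor of $J\setminus\{j\}$. In the second case, it is not an ancestor of $J\setminus\{j\}$ for any $j\in J'$. So the parents of $J$ have no common ancestor, and $\mathcal G_{q+1}$ is a plan.

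The depth of $\mathcal G_q$ is $1+q(h-1)$. Its size satisfies $|\mathcal G_{q+1}|+2^h\le h(|\mathcal G_q|+2^h)$, so $|\mathcal G_q|\le2^{h+1}h^q$. Choose $q=\lceil h/\log_2h\rceil$. Then $h^q\le h2^h\le2^{2h-1}$, so the size is at most $8^h$. The depth bound follows from $h-1\ge h/2$. □

### E. Proof of Theorem 1

From (2), $K\le11\sqrt{k\kappa}$ and

$$bK\le11\sqrt{k\kappa}+6050\,k^2\kappa/m.$$

We have $k=2^h$, and the hypothesis says that $\kappa\le2^{-7h-15}\min\{n^2,mn\}$. After multiplication by $8^h$, each of the two terms is therefore at most $n/4$. This verifies (3).

By Lemma 4 and induction, a node of depth $q$ has error at most $k^{-q}\Delta$. The sink thus has error at most $2^{-h^3/(2\log_2h)}\Delta\le\eta\Delta$. Inequality (10) gives the accuracy claim.

Each node takes at most $h+1$ passes and $K$ rounds. The totals are at most $(h+1)8^h\le\Gamma(\eta)$ passes and $11\cdot2^{7h/2}\sqrt\kappa\le\sqrt{\Gamma(\eta)\kappa}$ rounds. □

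### F. Bounding the Effect of Rounding

Assume $N_*\ge2\Gamma$, so that $\mu\le\lambda\le L$, and assume $r_0>0$. Define the *reference run* to be Algorithm 2 with $\hat z_s$ replaced by the exact proximal point

$$z_s=\operatorname*{argmin}_x\Big\{f(x)+\frac\lambda2\|x-y_s\|^2\Big\}.$$

It uses the same scalars $U_s$ as the actual run, and it does not depend on the permutations.

**Lemma 6.** *For every outcome of the scalars $U_s$, the reference run satisfies*

$$\max\{f(w_s),f(y_s)\}-f^*\le2\kappa r_s^2,\qquad 0\le s\le S,$$

*where $r_s=(1-\theta/4)^sr_0$.*

*Proof.* Consider the Moreau envelope $M(y)=\min_x\{f(x)+\frac\lambda2\|x-y\|^2\}$. It is $\lambda$-smooth and strongly convex with modulus $\mu\lambda/(\mu+\lambda)\ge\mu/2=\theta^2\lambda$. It satisfies $M\le f$ and attains its minimum $f^*$ at $x^*$. Also, $z_s=y_s-\nabla M(y_s)/\lambda$.

Put $\tilde w_s=y_s+(y_s-w_s)/\theta$. Then $y_s=(w_s+\theta\tilde w_s)/(1+\theta)$, and line 9 gives $\tilde w_{s+1}=w_s+(w_{s+1}-w_s)/\theta$. Define

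$$V(w,\tilde w)=M(w)-f^*+\frac\mu4\|\tilde w-x^*\|^2,\qquad V_s=V(w_s,\tilde w_s).$$

We first recall Nesterov's estimate [26] for the step without rounding. Let $g=\nabla M(y_s)$ and $\zeta=(1-\theta)\tilde w_s+\theta y_s-x^*$. Let $\tilde z_s=w_s+(z_s-w_s)/\theta$, so that $\tilde z_s-x^*=\zeta-g/(\theta\lambda)$. Smoothness, convexity at $w_s$, and strong convexity at $x^*$ give

$$M(z_s)-f^*\le(1-\theta)(M(w_s)-f^*)+\theta\langle g,\zeta\rangle-\frac{\theta\mu}4\|y_s-x^*\|^2-\frac{\|g\|^2}{2\lambda}.$$

Expanding the square gives

$$\frac\mu4\|\tilde z_s-x^*\|^2=\frac\mu4\|\zeta\|^2-\theta\langle g,\zeta\rangle+\frac{\|g\|^2}{2\lambda}.$$

Add these relations and use $\|\zeta\|^2\le(1-\theta)\|\tilde w_s-x^*\|^2+\theta\|y_s-x^*\|^2$. The result is $V(z_s,\tilde z_s)\le(1-\theta)V_s$.

Rounding moves $(z_s,\tilde z_s)$ by $(e,e/\theta)$, where $\|e\|\le\sqrt d\,\gamma_s$. By smoothness, the function $\sqrt{M-f^*}$ is $\sqrt{\lambda/2}$-Lipschitz. Also, $\sqrt{\mu/4}/\theta=\sqrt{\lambda/2}$. The triangle inequality in $\mathbb R^2$ yields

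$$\sqrt{V_{s+1}}\le\sqrt{(1-\theta)V_s}+\sqrt\lambda\,\|e\|\le\Big(1-\frac\theta2\Big)\sqrt{V_s}+\frac{\theta r_s}4.$$

Since $V_0\le2\Delta\le r_0^2$, induction gives $V_s\le r_s^2$. Hence $w_s$ and $\tilde w_s$ lie within distance $2r_s/\sqrt\mu$ of $x^*$, and so does their convex combination $y_s$. The claim follows from the $L$-smoothness of $f$. □

### G. Proof of Theorem 2

We will use

$$n\sqrt{\kappa/N_*}\le\sqrt{n\kappa/m}+\sqrt\kappa. \tag{20}$$

If $N_*<2\Gamma$, full-batch acceleration takes $O(\sqrt\kappa\,\Lambda)$ passes and rounds [26]. In this case $\sqrt\kappa\le\sqrt{2\Gamma\kappa/N_*}$, and (20) proves the theorem. The case $r_0=0$ is immediate. Assume from now on that $N_*\ge2\Gamma$ and $r_0>0$.

*Accuracy of the reference run.* Smoothness gives $r_0^2\le2\kappa\Delta$. By Lemma 6,

$$f(w_S)-f^*\le4\kappa^2e^{-\theta S/2}\Delta\le\varepsilon\Delta.$$

*Agreement of the two runs.* Let $y_s$ and $z_s$ denote the points of the reference run. Let $z'_s$ be the output of line 5 when it is given this $y_s$ and the actual permutations.

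The point $y_s$ is a function of $U_0,\dots,U_{s-1}$, so it is independent of the permutations. The components of its subproblem are $\lambda$-strongly convex and $2L$-smooth, and $\Gamma\cdot2L/\lambda\le N_*$. The initial gap of that subproblem is $f(y_s)-M(y_s)\le2\kappa r_s^2$, by Lemma 6. We may therefore apply Theorem 1 conditionally on $U_0,\dots,U_{s-1}$. With Jensen's inequality, it gives

$$\mathbb E\|z'_s-z_s\|\le2r_s\sqrt{\kappa\eta/\lambda}.$$

The scalar $U_s$ is independent of $(z'_s,z_s)$. For real numbers $a$ and $a'$, we have $\mathbb P(\lfloor a+U_s\rfloor\ne\lfloor a'+U_s\rfloor)\le|a-a'|$. By a union bound over coordinates, $z'_s$ and $z_s$ are rounded to different points with probability at most

$$\frac{\sqrt d\;\mathbb E\|z'_s-z_s\|}{\gamma_s}\le\frac{8d\sqrt{\kappa\eta}}{\theta}.$$

Now $S\le3\Lambda/\theta$ and $\theta^{-2}\le2\kappa$. So the probability that this happens for some $s<S$ is at most

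$$48\,d\,\Lambda\,\kappa^{3/2}\sqrt\eta=\delta.$$

Outside this event, induction on $s$ shows that the actual run has exactly the same points $w_s$ and $y_s$ as the reference run. Its output is then an $\varepsilon$-solution.

*Cost.* Line 3 takes one pass and one round. By Theorem 1, the total number of passes is at most

$$1+\Gamma S\le1+3\Gamma\Lambda\sqrt{2\lambda/\mu}=O\Big(\Gamma^{3/2}\Lambda\big(1+\sqrt{\kappa/N_*}\big)\Big).$$

Multiplying by $n$ and using (20) gives the gradient bound. The number of rounds is at most

$$1+S\sqrt{2\Gamma L/\lambda}\le1+6\Lambda\sqrt{\Gamma\kappa}.\qquad\square$$

### H. Proof of Theorem 3

We use Nesterov's chain [26], split into odd and even links as in [5], [27]. We take enough copies of it that every order is bad for one copy.

Let $J=2T+1$, $c=(L-\mu)/2$ and $a=cs/n$. Let $q\in(0,1)$ solve $a(1-q)^2=\mu q$. On $\mathbb R^J$, define the links

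$$\psi_1(x)=\frac c2(1-x_1)^2,\qquad \psi_l(x)=\frac c2(x_{l-1}-x_l)^2\ \ (2\le l\le J),\qquad \psi_{J+1}(x)=\frac c2(1-q)x_J^2.$$

Let $\psi_{\rm odd}$ and $\psi_{\rm even}$ be the sums of the odd and the even links. Links of equal parity involve disjoint coordinates, so both sums are convex and $2c$-smooth.

The variable $x$ consists of one vector $x^A\in\mathbb R^J$ for each $s$-element set $A\subset[2s]$. Its dimension is at most $4^sJ$. For $j\le2s$, set

$$f_j(x)=\frac\mu2\|x\|^2+\sum_{A\ni j}\psi_{\rm odd}(x^A)+\sum_{A\not\ni j}\psi_{\rm even}(x^A).$$

For $j>2s$, set $f_j(x)=\frac\mu2\|x\|^2$. Every component is $L$-smooth and $\mu$-strongly convex. Each link of each copy appears in exactly $s$ components. The stationarity equations and the choice of $q$ then show that the minimizer equals $(q,q^2,\dots,q^J)$ in every copy. Since $f\ge0$, we have $\Delta\le f(0)\le4^sL/2$.

Fix any order, and let $A$ consist of the first $s$ members of $[2s]$ in that order. In every pass, all visits to the odd links of copy $A$ precede all visits to its even links. Repeated visits to links of one parity extend the reached prefix of coordinates by at most one. Thus a zero-respecting method reaches at most $2T$ coordinates of this copy in $T$ passes. Its output has $x^A_J=0$, and strong convexity gives

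$$\frac{f(x)-f^*}{\Delta}\ge\frac{q^{2J}}{4^s\kappa}\ge q^{2J}\sqrt\varepsilon.$$

Write $q=e^{-\tau}$. Then $4\sinh^2(\tau/2)=\mu/a$. Since $c\ge L/4$, this gives $\tau\le\sqrt{\mu/a}\le2\sqrt{n/(s\kappa)}$. As $2J\le6T$, the hypothesis on $T$ implies $2J\tau<\frac12\log(1/\varepsilon)$. Hence $q^{2J}>\sqrt\varepsilon$, and the output is not an $\varepsilon$-solution. □

## VI. Conclusion

For smooth convex components with a strongly convex average, one shuffle gives the benefit of independent sampling up to a subpolynomial factor. This holds for computation and communication simultaneously, under arbitrary client heterogeneity. The proof cross-fits the aggregated gradients so that each anchor is evaluated only on samples outside its footprint.

The exact overhead remains open. As a function of the dimension, our upper bound is $\exp(O((\log d\,\log\log d)^{1/3}))$, while our lower bound for zero-respecting methods is of order $\sqrt{\log d}$ in the range of Theorem 3. We also do not know whether the optimal rates for nonconvex components can be reached in a fixed order.
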